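# A Short Convergence Proof for the Discrete On-Line Monotone Estimation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DOME algorithm of Papadaki & Powell (2003) estimates a monotone function on a finite set by averaging one noisy observation at a time and then adjusting the neighboring estimates to restore their order. We give a short proof that it converges almost surely. We assume i.i.d. observations of finite variance, independent of the choice of sampling points, and nonnegative stepsizes with infinite sum and finite sum of squares. We also assume that each point is sampled with probability bounded away from zero given the past, a condition implicit in the original proof. The argument is a single induction based on the fact that an estimate can be pushed up only from its left. It cites only the convergence theorem for square integrable martingales, and it does not need the function to be strictly increasing.

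---

Averaging noisy observations of a function separately at each point gives estimates that converge, but that need not be monotone even when the function is. Papadaki & Powell (2002) corrected such violations after every update in a dynamic programming algorithm for a batch service problem. Papadaki & Powell (2003) isolated this procedure as the Discrete On-line Monotone Estimation (DOME) algorithm and proved that it converges almost surely for strictly increasing functions. We refer to the points of the domain as cells, as they do.

Their proof shows that the corrections eventually stop. It runs an auxiliary copy of the algorithm on each initial segment of the cells, establishes inequalities between these copies, and bounds the number of corrections by induction on the length of the segment. A separate convergence theorem for averages with random stepsizes then finishes the argument.

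Related order-preserving steps appear in several other algorithms. The Leveling Algorithm of Topaloglu & Powell (2003) applies one to the slopes of a concave function. Powell, Ruszczyński & Topaloglu (2004) restore order by a Euclidean projection, and Kunnumkal & Topaloglu (2010) by a max-norm projection. The Euclidean analysis does not carry over to DOME, whose correction can increase the Euclidean distance to the true function.

Of the proofs we have examined, the closest to ours is that of Jiang & Powell (2015). They use the DOME correction in finite-horizon dynamic programs with partially ordered states. They trace an increase caused by the correction to a lower neighbor and work upward through the order, and this idea is also the basis of our induction. Their proof, which addresses a harder problem, uses bounding sequences in the manner of Tsitsiklis (1994) and nested inductions, and it distinguishes the states that are increased finitely often from the others. It also assumes bounded observations, which the DOME theorem does not.

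Our treatment of the noise is classical. Recursive bounds involving a maximum go back to Dvoretzky (1956), and Derman & Sacks (1959) analyzed them one sample path at a time using a convergent noise series. Adding the tail of that series to the iterate is the perturbed state device described by Kushner & Yin (2003).

What this paper adds is a reduction of the whole convergence proof to one inequality, (5) below, which holds whether or not a correction takes place. As a result we need no auxiliary copies of the algorithm, no count of corrections, no boundedness argument and no separate convergence theorem for the uncorrected averages.

Section 1 fixes the notation and assumptions, and section 2 states the algorithm. The proof occupies section 3, and section 4 contains closing remarks.

## 1 Definitions

The cells are $1,\dots,S$, and the unknown function takes the value $\mu_i$ at cell $i$. At iteration $k\ge1$ a random cell $S^k$ is chosen, and we observe the corresponding component of a random vector $W^k=(W_1^k,\dots,W_S^k)$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $S^1,W^1,\dots,S^k,W^k$, with $\mathcal F_0$ trivial. We write $\vee$ for maximum, $\wedge$ for minimum, and $u_+=u\vee0$.

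**Assumptions**

1. The vectors $W^1,W^2,\dots$ are independent and identically distributed.
2. Each $W_i^k$ has finite mean $\mu_i$ and finite variance $\sigma_i^2$, and $\mu_1\le\dots\le\mu_S$.
3. The process $\{W^k\}$ is independent of the process $\{S^k\}$.
4. There is an $\epsilon>0$ such that $p_i^k:=P(S^k=i\mid\mathcal F_{k-1})\ge\epsilon$ almost surely for all $i$ and $k$.

The stepsizes are deterministic and satisfy

$$\alpha^k\ge0,\qquad \sum_{k\ge1}\alpha^k=\infty,\qquad \sum_{k\ge1}(\alpha^k)^2<\infty. \tag{1}$$

In particular $\alpha^k\to0$. The stepsize received by cell $i$ at iteration $k$ is

$$\beta_i^k=\alpha^k\,1_{\{S^k=i\}}.$$

These assumptions differ from those of Papadaki & Powell (2003) in two respects. First, we allow ties among the means. Second, they state assumption 4 for the unconditional probabilities $P(S^k=i)$, and then use the independence of $S^k$ from $\mathcal F_{k-1}$ in the proof of their theorem 2. Under that independence the two versions coincide, so our assumptions include their setting.

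The unconditional bound alone would not be enough. Take $S=2$, $W^k=(1,2)$ and initial estimates zero, and let $S^k=S^1$ for all $k$, with $S^1$ uniform. Then $P(S^k=i)=1/2$ for all $i$ and $k$. On the event $S^1=2$, however, the algorithm below never raises the estimate of $\mu_1=1$ above zero. Our theorem also gives a condition for convergence that applies without assumption 4.

## 2 The algorithm

We write $x_i^k$ for the estimate of $\mu_i$ after $k$ iterations. This is the sequence $x_i^{S,k}$ of Papadaki & Powell (2003).

**DOME algorithm**

**Step 1** Choose real initial values $x_1^0,\dots,x_S^0$ and set $k=1$. (The original algorithm takes these values equal.)

**Step 2** For every cell $i$, let

$$z_i^k=(1-\beta_i^k)\,x_i^{k-1}+\beta_i^k\,W_i^k. \tag{2}$$

Thus $z_i^k=x_i^{k-1}$ unless $i$ is the sampled cell.

**Step 3** With $j=S^k$, set

$$x_i^k=\begin{cases} z_j^k & \text{if } i=j,\\ x_i^{k-1}\wedge z_j^k & \text{if } i<j,\\ x_i^{k-1}\vee z_j^k & \text{if } i>j.\end{cases} \tag{3}$$

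**Step 4** Increase $k$ by one and return to step 2.

## 3 Convergence of the algorithm

Section 3.1 contains all the probability that we need. Section 3.2 outlines the remaining argument, which is deterministic, and section 3.3 carries it out.

### 3.1 A technical result

We use the convergence theorem for square integrable martingales (Williams 1991, section 12.1).

**Theorem 1** *Let $D^k$ be $\mathcal F_k$-measurable random variables with $E[D^k\mid\mathcal F_{k-1}]=0$ and $\sum_k E[(D^k)^2]<\infty$. Then $\sum_k D^k$ converges almost surely to a finite limit.*

**Lemma 3.1** *Suppose that (1) and assumptions 1–3 hold, and let $i$ be a cell.*

*(a) The series $\sum_k\beta_i^k(W_i^k-\mu_i)$ converges almost surely.*

*(b) If assumption 4 also holds, then $\sum_k\beta_i^k=\infty$ almost surely.*

**Proof:** (a) By assumptions 1 and 3, $W^k$ is independent of the $\sigma$-algebra generated by $\mathcal F_{k-1}$ and $S^k$. Hence $D^k=\beta_i^k(W_i^k-\mu_i)$ satisfies $E[D^k\mid\mathcal F_{k-1}]=0$ and $E[(D^k)^2]\le(\alpha^k)^2\sigma_i^2$, and theorem 1 applies.

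(b) Theorem 1 also applies to $D^k=\beta_i^k-\alpha^kp_i^k$, which has conditional mean zero and satisfies $|D^k|\le\alpha^k$. Since $\beta_i^k\ge D^k+\epsilon\alpha^k$ and $\sum_k\alpha^k=\infty$, the claim follows. *Q.E.D.*

### 3.2 Sketch of the proof

**Step 1** A correction can raise the estimate at cell $i$ only to the level of an estimate on its left.

**Step 2** Fix $c>\mu_i$. By induction, the estimates on the left of $i$ eventually stay below $c$, so corrections cannot create an excess over $c$. Once the tail of the noise series is absorbed into the estimate, any existing excess shrinks by the factor $1-\beta_i^k$ at each late iteration. This gives $\limsup_k x_i^k\le\mu_i$.

**Step 3** Reflecting the cells and changing signs gives the lower bound.

### 3.3 The proof

**Proposition 1** *Suppose that $\mu_1\le\dots\le\mu_S$ and that (1) holds. Fix an outcome at which, for every cell $i$,*

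$$\sum_{k}\beta_i^k=\infty\qquad\text{and}\qquad\sum_{k}\beta_i^k(W_i^k-\mu_i)\ \text{ converges}. \tag{4}$$

*Then at this outcome $x_i^k\to\mu_i$ for every $i$.*

**Proof:** With the maximum over an empty set taken to be $-\infty$, we have

$$x_i^k\ \le\ z_i^k\vee\max_{j<i}x_j^k. \tag{5}$$

Indeed, (3) gives $x_i^k\le z_i^k$ if $S^k\ge i$, and $x_i^k=z_i^k\vee x_j^k$ if $S^k=j<i$.

We prove that $\limsup_k x_i^k\le\mu_i$ by induction on $i$. Assume this for all $j<i$, which is no assumption when $i=1$. Fix $c>\mu_i$ and define

$$r^k=\sum_{l>k}\beta_i^l(W_i^l-\mu_i),\qquad u^k=x_i^k+r^k-c.$$

By (4), $r^k\to0$. Substituting $\beta_i^kW_i^k=\beta_i^k\mu_i+r^{k-1}-r^k$ in (2) gives

$$z_i^k+r^k-c=(1-\beta_i^k)\,u^{k-1}+\beta_i^k\,(\mu_i+r^{k-1}-c). \tag{6}$$

For $j<i$ we have $\limsup_k x_j^k\le\mu_j\le\mu_i<c$. Hence there is a $K$ such that, for all $k>K$,

$$\beta_i^k\le1,\qquad \mu_i+r^{k-1}-c\le0,\qquad \max_{j<i}x_j^k+r^k-c\le0.$$

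Adding $r^k-c$ to both sides of (5) and using (6), we obtain

$$u^k\le\big[(1-\beta_i^k)\,u^{k-1}\big]\vee0\qquad\text{for } k>K.$$

In other words $u^k_+\le(1-\beta_i^k)\,u^{k-1}_+$, and so by (4)

$$u^k_+\ \le\ u^K_+\,\exp\Big(-\sum_{l=K+1}^k\beta_i^l\Big)\ \longrightarrow\ 0.$$

Since $r^k\to0$, it follows that $\limsup_k x_i^k\le c$. As $c>\mu_i$ was arbitrary, the induction is complete.

Now number the cells in reverse order and change the signs of all estimates, observations and means. This preserves (2), (3), (4) and the ordering of the means. The bound just proved then reads $\liminf_k x_i^k\ge\mu_i$ in the original variables. *Q.E.D.*

The following theorem contains theorem 3 of Papadaki & Powell (2003), with their sampling assumption read as in section 1.

**Theorem 2** *Under (1) and assumptions 1–4, the DOME estimates satisfy $x_i^k\to\mu_i$ almost surely for every cell $i$. Without assumption 4, the same convergence holds almost surely on the event that $\sum_k\beta_i^k=\infty$ for all $i$.*

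**Proof:** By lemma 3.1(a), condition (4) holds for all cells almost surely on the stated event. By lemma 3.1(b), that event has probability one under assumption 4. Apply proposition 1. *Q.E.D.*

## 4 Conclusions

The convergence of DOME does not depend on the corrections dying out. It is enough that each upward correction copies an estimate from a cell whose mean is no larger, and each downward correction copies one from a cell whose mean is no smaller. This is why ties among the means need no special treatment.

The linear order of the cells is also inessential. Suppose the cells form a finite partially ordered set on which $\mu$ is nondecreasing, and let step 3 leave unchanged the cells incomparable with $S^k$. Then (5) holds with $<$ denoting the strict partial order. The induction runs over this order, and reversing the order gives the lower bound. Theorem 2 therefore holds in this setting too, under the same assumptions on the observations, sampling and stepsizes.
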